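# Exact Convergence Conditions of ADMM on the Multi-convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Alternating Direction Method of Multipliers (ADMM) is often applied to problems whose objective is convex in each block but couples the blocks nonsmoothly. Wang and Zhao proved that its limit points are Nash points under two hypotheses: the penalty exceeds $2H$, where $H$ is the gradient Lipschitz constant of the last block, and all other blocks satisfy a rank or strong convexity condition. In this paper, we replace both hypotheses by exact ones. The penalty need only be at least an explicit threshold $\rho^*<H$, determined by $H$, the constraint matrices and the convexity moduli. The rank condition may fail for two consecutive blocks. For every choice of matrices with at least five coupled blocks, or with two non-scalar ones, these two conditions are necessary as well as sufficient. For $\rho>\rho^*$, we also prove that the best Nash gap is $o(1/\sqrt k)$, and $o(1/k)$ for two strongly convex blocks. Both exponents are optimal.

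## 1 Introduction

ADMM solves a linearly constrained problem by minimizing an augmented Lagrangian over one block at a time and then updating a multiplier. On the convex problem

$$\min_{x,z}\ f(x)+h(z)\quad \text{s.t.}\quad Ax-z=0,$$

its standard convergence guarantees hold for every penalty $\rho>0$ [2]. In matrix factorization, dictionary learning and sign-constrained regression, however, $x$ consists of blocks $x_1,\dots,x_n$, and $f$ is only convex in each block separately. The choice of $\rho$ then matters.

Wang and Zhao [19] analyzed this multi-convex case, allowing $f$ to be nonsmooth and nonseparable. They assumed that $h$ is convex with an $H$-Lipschitz gradient, that $\rho>2H$, and that either all constraint matrices $A_i$ have full column rank or the objective is strongly convex in each $x_i$. They proved that every limit point of a bounded run is a feasible Nash point, and that the smallest squared step is $o(1/k)$. This leaves open which penalties and matrices actually guarantee convergence, and how quickly the iterates satisfy the Nash condition. We answer these questions for the unmodified algorithm. Our contributions are the following:

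- We prove convergence to Nash points for all $\rho\ge\rho^*$, including the endpoint. Without strong convexity,
$$\rho^*=\frac{4H}{1+\sqrt{9+8/\kappa}},$$
where $\kappa\in[1,n]$ measures the overlap of the ranges of the $A_i$. Two consecutive blocks need neither full rank nor strong convexity.
- We prove the converse for each fixed choice of matrices and moduli, provided that $n\ge5$ or two blocks are non-scalar. If either condition is violated, ADMM fails on some coercive instance, although every subproblem along the run has a unique solution.
- We bound the gain available to a single block at the iterates, and we show that the exponents of our bounds cannot be improved.

Section 2 reviews earlier work. Section 3 states the algorithm and the results. Section 4 evaluates the conditions in applications, and Section 5 concludes. All proofs are in the Appendix.

## 2 Related Work

**Multi-convex optimization problems:** Xu and Yin [21] proved convergence of Block Coordinate Descent (BCD) to Nash points. Powell [16] showed that exact BCD can cycle with three blocks. Grippo and Sciandrone [7] and Tseng [18] showed that strictness assumptions on all but two blocks suffice for BCD. Our treatment of two exceptional blocks carries their idea over to ADMM, and the matching counterexample is in the spirit of Powell's.

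**Convergence analysis of ADMM:** For separable $f$, Hong, Luo and Razaviyayn [9] gave a condition that becomes $\rho>\sqrt2H$ when $h$ is convex. The same constant appears in recent work on weakly convex problems [13]. Themelis and Patrinos [17] reached $\rho>H$ for convex $h$ and a single arbitrary nonconvex block, and proved that this is tight for their class. For separable convex $f$ with $n=2$, Lin, Ma and Zhang [12] allowed every penalty when the condition number of $h$ is below $1.0798$.

Coupled objectives are treated with sufficiently large penalties in [3, 4, 20], where the coupling is smooth. Hien and Papadimitriou [8] allow nonsmooth coupling if the subdifferential is the product of the partial subdifferentials. A nonsmooth last block is handled in [11] under a subtransversality condition, again with a large penalty. The closest result to ours is [19].

We use several known devices. The sharp lower bound for the Bregman distance of a smooth function is used as in [17]. Adding a squared residual to the augmented Lagrangian is common [1, 5, 11]. Prescribing a roots-of-unity cycle and then fitting an objective to it follows the work of Goujaud, Taylor and Dieuleveut on the heavy-ball method [6]. The additional step here is to use the decrease produced by the $x$-blocks to offset the dual ascent, and to show that the resulting estimate is exact.

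## 3 ADMM on the Multi-convex Problems

### 3.1 Preliminaries

Write $x=(x_1,\dots,x_n)\in\mathbb R^p$ with $x_i\in\mathbb R^{p_i}$. Let $\mathcal E_i\subset\mathbb R^p$ be the subspace of vectors supported on block $i$. Norms without a subscript are Euclidean or spectral.

**Definition 1 (Multi-convexity).** Let $\sigma\in[0,\infty)^n$. A function $f:\mathbb R^p\to\mathbb R\cup\{\infty\}$ is *$\sigma$-multi-convex* if, for every $i$, the function $f(x)-\frac{\sigma_i}{2}\|x_i\|^2$ is convex in $x_i$ when the other blocks are fixed. Ordinary multi-convexity is the case $\sigma=0$.

**Definition 2 (Nash Point and Nash Gap).** Let $\Phi$ be multi-convex and finite at $x$. Then $x$ is a *Nash point* of $\Phi$ if $\Phi(x)\le\Phi(x+d)$ for all $i$ and all $d\in\mathcal E_i$. The *Nash gap* is

$$G(x)=\max_i\ \sup\{\Phi(x)-\Phi(x+d):\ d\in\mathcal E_i,\ \|d\|\le1\}.$$

By convexity in each block, $G(x)=0$ exactly at Nash points.

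### 3.2 The ADMM algorithm

**Problem 1.** With $A_i\in\mathbb R^{q\times p_i}$ and $A=[A_1,\dots,A_n]\neq0$,

$$\min_{x,z}\ F(x,z)=f(x_1,\dots,x_n)+h(z)\quad\text{s.t.}\quad Ax-z=0 .$$

The reduced objective is $\Phi(x)=f(x)+h(Ax)$. We call $(x,z)$ a *feasible Nash point* if $z=Ax$ and $x$ is a Nash point of $\Phi$.

This implies the property stated in [19], which tests only those changes of one block that preserve the constraint while all other variables stay fixed. If $A_i$ has full column rank, no nonzero change of $x_i$ is of that kind. Our definition tests every change of $x_i$.

**Assumption 1 (Problem Class).** The function $h$ is convex and $\nabla h$ is $H$-Lipschitz, with $H>0$. The function $f$ is proper and $\sigma$-multi-convex. There is a product $X=X_1\times\dots\times X_n$ of closed convex sets such that $f=\infty$ outside $X$ and $f:X\to\mathbb R\cup\{\infty\}$ is continuous. Finally, $\Phi$ is bounded below.

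The setting of [19] is $X=\mathbb R^p$. The augmented Lagrangian is

$$L_\rho(x,z,y)=F(x,z)+\langle y,Ax-z\rangle+\tfrac\rho2\|Ax-z\|^2. \tag{1}$$

Starting from $x^0\in\operatorname{dom}f$ and any $z^0,y^0$, ADMM performs

$$x_i^{k+1}\in\arg\min_{x_i}L_\rho(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_n^k,z^k,y^k),\quad i=1,\dots,n, \tag{2}$$

$$z^{k+1}=\arg\min_zL_\rho(x^{k+1},z,y^k), \tag{3}$$

$$y^{k+1}=y^k+\rho r^{k+1},\qquad\text{where } r^k=Ax^k-z^k. \tag{4}$$

As in [19], the subproblems are assumed to be solvable. A *run* is any infinite sequence satisfying (2)–(4). We write $\Delta x^k=x^{k+1}-x^k$ and $\Delta z^k=z^{k+1}-z^k$.

### 3.3 Convergence Analysis

The curvature of the subproblems (2) is measured by

$$\|d\|_\rho^2=\sum_{i=1}^n\big(\rho\|A_id_i\|^2+\sigma_i\|d_i\|^2\big),\qquad \alpha(\rho)=\inf\{\|d\|_\rho^2:\ \|Ad\|=1\}. \tag{5}$$

The Cauchy–Schwarz inequality gives $\alpha(\rho)\ge\rho/n$. As a finite infimum of nondecreasing affine functions, $\alpha$ is nondecreasing, concave and continuous on $(0,\infty)$. Hence the left side of (6) below increases continuously and strictly from $0$ to $\infty$.

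**Definition 3 (Critical Penalty).** The *critical penalty* $\rho^*$ is the unique positive solution of

$$\rho\,\big(\rho+\alpha(\rho)+H\big)=2H^2. \tag{6}$$

Since $\alpha>0$, we always have $\rho^*<H$. For $\sigma=0$, let $P_i$ be the orthogonal projector onto the range of $A_i$. The map $(u_i)\mapsto\sum_iu_i$ on the product of these ranges has squared norm $\kappa=\|\sum_iP_i\|\in[1,n]$. Thus $\alpha=\rho/\kappa$ and

$$\rho^*=\frac{4H}{1+\sqrt{9+8/\kappa}}. \tag{7}$$

For $\kappa=1,2,3$, this is about $0.781H$, $0.869H$ and $0.906H$.

Put $\alpha=\alpha(\rho)$ and $\theta=\rho/H$. We define an energy $V_k$ and the decrease $D_k$ of one sweep by

$$V_k=L_\rho(x^k,z^k,y^k)+\tfrac{\alpha\theta}{2}\|r^k\|^2,\qquad D_k=L_\rho(x^k,z^k,y^k)-L_\rho(x^{k+1},z^k,y^k).$$

Assumption 1 is in force from now on. The first lemma shows that the energy is nonincreasing when $\rho\ge\rho^*$.

**Lemma 1 (Energy Descent).** *Let $C_1=\frac{\rho}{H^2}\big[\rho(\rho+\alpha+H)-2H^2\big]$, which has the sign of $\rho-\rho^*$. For $k\ge1$,*

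$$\begin{aligned}V_k-V_{k+1}\ \ge\ &\Big(D_k-\tfrac\alpha2\|A\Delta x^k\|^2\Big)+\tfrac{C_1}{2}\|r^{k+1}\|^2\\&+\tfrac{\alpha\theta}{2}\|r^{k+1}-r^k\|^2+\tfrac\rho2\|\Delta z^k-\theta r^{k+1}\|^2,\end{aligned} \tag{8}$$

*and the term in parentheses is nonnegative.*

The second lemma shows that the energy dominates the objective, even when $\rho<H$.

**Lemma 2 (Energy Bound).** *If $\rho\ge\rho^*$, then $C_2=\rho-H+\alpha\theta>0$ and*

$$V_k\ge\Phi(x^k)+\tfrac{C_2}{2}\|r^k\|^2\qquad(k\ge1).$$

*In particular, every run is bounded if $\Phi$ has bounded sublevel sets.*

These two lemmas give our first theorem.

**Theorem 1 (Residual and Objective Convergence).** *Suppose that $\rho>\rho^*$, or that $\rho=\rho^*$ and the run is bounded. Then:*

*(a) $r^k\to0$, $\Delta z^k\to0$ and $D_k\to0$.*

*(b) $\Phi(x^k)$ converges. If the run is bounded, $F(x^k,z^k)$ has the same limit.*

To identify the limit points, we need one structural condition. Call block $i$ *degenerate* if $\sigma_i=0$ and $\ker A_i\ne\{0\}$.

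**Assumption 2 (Adjacent Degeneracy).** There is an index $m$ such that every degenerate block belongs to $\{m,m+1\}$.

This assumption always holds when $n\le2$.

**Theorem 2 (Convergence to a Nash Point).** *Under the hypotheses of Theorem 1 and Assumption 2, every limit point of $(x^k,z^k)$ is a feasible Nash point.*

The next theorem gives rates. Part (a) concerns the step measure of [19],

$$u_k=\min_{0\le l\le k}\Big(\|\Delta z^l\|^2+\sum_i\|A_i\Delta x_i^l\|^2\Big).$$

Parts (b) and (c) concern the Nash condition itself.

**Theorem 3 (Convergence Rate).** *Let $\rho>\rho^*$.*

*(a) Every run satisfies $\sum_k\|r^k\|^2<\infty$ and $u_k=o(1/k)$.*

*(b) If Assumption 2 holds, the run is bounded, and $f$ is Lipschitz on bounded subsets of $X$, then $\min_{l\le k}G(x^l)=o(1/\sqrt k)$.*

*(c) If $n=2$ and $\sigma_1,\sigma_2>0$, then $\min_{l\le k}G(x^l)=o(1/k)$.*

Our main result is that the two conditions in Theorem 2 are exact.

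**Theorem 4 (Necessary and Sufficient Conditions).** *Fix $A_1,\dots,A_n$, $\sigma$, $H$ and $\rho>0$. Suppose that $n\ge5$, or that $p_i\ge2$ for at least two blocks. The following are equivalent:*

*(i) For all $f,h$ satisfying Assumption 1, every limit point of every bounded run is a feasible Nash point.*

*(ii) $\rho\ge\rho^*$ and Assumption 2 holds.*

*More precisely, if $\rho<\rho^*$, some instance has a periodic run with nonzero residual. If Assumption 2 fails, some instance has a bounded run none of whose limit points is a Nash point. In both cases $f$ is finite and coercive, $h=\frac H2\|z\|^2$, and every subproblem along the run has a unique solution.*

The restriction on the blocks is used only for the necessity of $\rho\ge\rho^*$. Some restriction is needed, because $n=1$ is the classical convex ADMM. When two blocks are non-scalar, our periodic example is even jointly convex. When $n\ge5$, we give one that is quadratic near the run.

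The last theorem shows that the exponents in Theorem 3 are optimal, already in fixed dimension.

**Theorem 5 (Optimality of the Rates).** *Let $\rho>0$ and $\gamma>1/2$. Take $A=I$ and $h=0$, so that Assumption 1 allows $H=\rho$ and hence $\rho>\rho^*$. In each case below there are a locally Lipschitz, coercive $f$ that is strongly convex in every block, a bounded run, and $c>0$ such that for all $k$:*

*(a) $n=3$, $p=7$, and $G(x^k)\ge c(k+1)^{-\gamma}$;*

*(b) $n=2$, $p=6$, and $\min\{G(x^k),u_k\}\ge c(k+1)^{-2\gamma}$.*

These results relate to earlier ones as follows.

**1. Extension of the multi-convex theory.** The hypotheses of [19] exclude every degenerate block and require $\rho>2H>2\rho^*$. Theorems 1–3 therefore contain its three theorems. This includes the trivial cases: for affine $h$ take $H=\rho$, and for $A=0$ our proofs hold with $\alpha=\rho$.

**2. Penalties below $H$.** The bound $\rho>H$ is tight for an arbitrary nonconvex block [17]. Convexity in each block always lowers it, and (6) gives the exact amount.

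**3. The role of separability.** The periodic example can have $n=2$, jointly convex $f$, and $h$ of condition number $1$. Hence convergence for every penalty, as in [12], does not extend to coupled objectives.

## 4 Applications

### 4.1 Learning with Sign Constraints

The multi-task and signed-network models of [19] have the form

$$\min_{x,z}\ \mathrm{Loss}(x)+\lambda\sum_{(a,b)\in E}\min\{s_{ab}\,x_{(a)}x_{(b)},0\}^2+h(z)\quad\text{s.t.}\quad x=z .$$

Here $x_{(a)}$ and $x_{(b)}$ are coordinates in different blocks, $s_{ab}=\pm1$, and $h$ is a regularizer. Take a finite, nonnegative, convex loss and the ridge term $h=\frac H2\|z\|^2$. Then $\Phi$ is coercive. Since $A=I$, we have $\alpha=\rho+\underline\sigma$ with $\underline\sigma=\min_i\sigma_i$, and

$$\rho^*=\tfrac14\Big(\sqrt{(H+\underline\sigma)^2+16H^2}-H-\underline\sigma\Big)\le\tfrac{\sqrt{17}-1}{4}H .$$

For $\rho\ge\rho^*$, all runs are bounded and all limit points are feasible Nash points. As $\underline\sigma/H\to\infty$, the threshold behaves like $2H^2/\underline\sigma$, so it can be an arbitrarily small fraction of $2H$.

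### 4.2 Robust Nonnegative Matrix Factorization

Consider nonnegative matrix factorization [10] with the entrywise loss $f(U,W)=\|M-UW\|_1$ on $U,W\ge0$. Let $z$ collect finite differences of $U$ and, separately, of $W$, and let $h=\frac H2\|z\|^2$. The coupling is nonsmooth and both blocks are degenerate, so the Nash point theorem of [19] does not apply. The subproblems are convex quadratic programs that are bounded below, so they are solvable. Since $n=2$ and $\kappa=1$, Theorem 2 applies for every $\rho>\frac{\sqrt{17}-1}{4}H$.

## 5 Conclusions

We have determined when the limit points of ADMM on multi-convex problems are guaranteed to be Nash points. The penalty must be at least $\rho^*$, and degeneracy must be confined to two consecutive blocks. We have also obtained rates with optimal exponents for the Nash gap.

Two cases remain. For $2\le n\le4$ with at most one non-scalar block, we prove that the penalty condition is sufficient but not that it is necessary. At $\rho=\rho^*$, we prove convergence without a rate.

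# Appendix

## A Preliminary Lemmas

We use the notation

$$M_k(x)=L_\rho(x,z^k,y^k),\qquad x^{k,i}=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_n^k),$$

$$B(z,z')=h(z)-h(z')-\langle\nabla h(z'),z-z'\rangle,\qquad \varepsilon_k=D_k+\|r^k\|^2 .$$

Thus $x^{k,0}=x^k$ and $x^{k,n}=x^{k+1}$.

**Lemma 3** ([15, Theorem 2.1.5]). *If $h$ is convex with $H$-Lipschitz gradient, then for all $z,z'$,*

$$\tfrac1{2H}\|\nabla h(z)-\nabla h(z')\|^2\le B(z,z')\le\tfrac H2\|z-z'\|^2 .$$

**Lemma 4.** *For $k\ge1$, we have $y^k=\nabla h(z^k)$ and*

$$M_k(x)=\Phi(x)-B(Ax,z^k)+\tfrac\rho2\|Ax-z^k\|^2, \tag{9}$$

$$M_k(x^{k+1})-M_{k+1}(x^{k+1})=B(z^k,z^{k+1})+\tfrac\rho2\|\Delta z^k\|^2-\rho\|r^{k+1}\|^2. \tag{10}$$

*Proof.* The optimality condition of (3) is $\nabla h(z^k)=y^{k-1}+\rho r^k=y^k$. Substituting it into (1) gives (9). Since $Ax^{k+1}-z^k=r^{k+1}+\Delta z^k$, the $z$-update lowers $L_\rho$ by

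$$h(z^k)-h(z^{k+1})+\langle y^k+\rho r^{k+1},\Delta z^k\rangle+\tfrac\rho2\|\Delta z^k\|^2=B(z^k,z^{k+1})+\tfrac\rho2\|\Delta z^k\|^2 .$$

The $y$-update raises it by $\rho\|r^{k+1}\|^2$. This proves (10), using only (3) and (4). ∎

**Lemma 5.** *For all $k$, $D_k\ge\frac12\|\Delta x^k\|_\rho^2\ge\frac\alpha2\|A\Delta x^k\|^2$.*

*Proof.* On $x^{k,i}+\mathcal E_i$, the function $M_k-\frac12\|\cdot\|_\rho^2$ is convex and $x^{k,i}$ minimizes $M_k$. Hence

$$M_k(x^{k,i-1})-M_k(x^{k,i})\ge\tfrac12\|x^{k,i}-x^{k,i-1}\|_\rho^2 .$$

Summing over $i$ gives the first inequality. The second follows from (5). ∎

**Lemma 6.** *There is a constant $C_3$, depending only on $n,\rho,H$, such that for $k\ge1$, $w\in\{x^{k,i-1},x^{k,i}\}$ and $d\in\mathcal E_i$,*

$$\Phi(w)\le\Phi(w+d)+C_3\varepsilon_k+\rho\|Ad\|^2 .$$

*Proof.* The values $M_k(x^{k,i})$ are nonincreasing in $i$. Together with (2), this gives

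$$M_k(w)\le M_k(x^{k,i})+D_k\le M_k(w+d)+D_k .$$

By (9) and Lemma 3,

$$\Phi(w)\le M_k(w)+\tfrac H2\|Aw-z^k\|^2,\qquad M_k(w+d)\le\Phi(w+d)+\rho\|Aw-z^k\|^2+\rho\|Ad\|^2 .$$

Finally, $\|Aw-z^k\|\le\|r^k\|+\sum_j\|A_j\Delta x_j^k\|$, so Lemma 5 gives $\|Aw-z^k\|^2\le2\|r^k\|^2+4nD_k/\rho$. Combining these inequalities proves the lemma. ∎

## B Proofs of Lemmas 1–2

*Proof of Lemma 1.* Write $r=r^{k+1}$ and $e=\Delta z^k-\theta r$. By Lemma 4, $\nabla h(z^{k+1})-\nabla h(z^k)=\rho r$. Lemma 3 then shows that $B(z^k,z^{k+1})$ and $B(z^{k+1},z^k)$ are both at least $\frac{\rho\theta}2\|r\|^2$. Their sum equals $\rho\langle r,\Delta z^k\rangle$. Therefore

$$\langle r,e\rangle\ge0,\qquad \|\Delta z^k\|^2\ge\theta^2\|r\|^2+\|e\|^2 .$$

Substituting into (10) yields

$$M_k(x^k)-M_{k+1}(x^{k+1})\ge D_k+\tfrac12(\rho\theta^2+\rho\theta-2\rho)\|r\|^2+\tfrac\rho2\|e\|^2. \tag{11}$$

The definition of the residual gives $A\Delta x^k=\theta r+(e+r-r^k)$. Expand the square, discard $\|e+r-r^k\|^2$, and use $\langle r,e\rangle\ge0$:

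$$\begin{aligned}\|A\Delta x^k\|^2&\ge\theta^2\|r\|^2+2\theta\langle r,r-r^k\rangle\\&=\theta^2\|r\|^2+\theta\big(\|r\|^2-\|r^k\|^2+\|r-r^k\|^2\big).\end{aligned} \tag{12}$$

In (11), write $D_k=(D_k-\frac\alpha2\|A\Delta x^k\|^2)+\frac\alpha2\|A\Delta x^k\|^2$ and apply (12) to the last term. Moving $\frac{\alpha\theta}2(\|r\|^2-\|r^k\|^2)$ to the left produces $V_k-V_{k+1}$. The remaining coefficient of $\frac12\|r\|^2$ is

$$(\alpha+\rho)\theta^2+\rho\theta-2\rho=C_1 .$$

This proves (8). The term in parentheses is nonnegative by Lemma 5. ∎

*Proof of Lemma 2.* By (9) and Lemma 3, $M_k(x^k)\ge\Phi(x^k)+\frac{\rho-H}2\|r^k\|^2$, which gives the stated bound. If $\rho\ge H$, then $C_2\ge\alpha\theta>0$. If $\rho^*\le\rho<H$, then $\rho(\rho+\alpha+H)\ge2H^2$, so

$$HC_2=\rho(\alpha+H)-H^2\ge H^2-\rho^2>0 .$$

Lemma 1 now gives $\Phi(x^k)+\frac{C_2}2\|r^k\|^2\le V_1$. Thus $r^k$ is bounded and $x^k$ stays in a sublevel set of $\Phi$. If that set is bounded, so are $z^k=Ax^k-r^k$ and $y^k=\nabla h(z^k)$. ∎

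## C Proofs of Theorems 1–3

*Proof of Theorem 1.* By Lemmas 1 and 2, $V_k$ converges and each of the four nonnegative terms on the right of (8) is summable.

If $\rho>\rho^*$, then $C_1>0$, so $\|r^k\|^2$ is summable. The last term of (8) then shows that $\|\Delta z^k\|^2$ is summable. The same holds for $\|A\Delta x^k\|^2$, because $A\Delta x^k=\Delta z^k+r^{k+1}-r^k$. The first term of (8) now shows that $D_k$ is summable. Hence

$$\sum_k\big(\varepsilon_k+\|\Delta z^k\|^2\big)<\infty\qquad(\rho>\rho^*). \tag{13}$$

If $\rho=\rho^*$ and the run is bounded, (8) still gives $r^{k+1}-r^k\to0$. For each fixed $N$,

$$y^{k+N}-y^k=\rho\sum_{j=1}^Nr^{k+j}=\rho Nr^k+o(1).$$

Thus $\limsup_k\|r^k\|\le2\sup_k\|y^k\|/(\rho N)$. Since $N$ is arbitrary, $r^k\to0$. The last and first terms of (8) then give, in turn, $\Delta z^k\to0$, $A\Delta x^k\to0$ and $D_k\to0$. This proves (a).

By (9), $V_k-\Phi(x^k)=O(\|r^k\|^2)$, so $\Phi(x^k)$ converges. For a bounded run,

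$$V_k-F(x^k,z^k)=\langle y^k,r^k\rangle+O(\|r^k\|^2)\to0 .$$

This proves (b). ∎

*Proof of Theorem 2.* Fix a block $i$. For $k\ge2$, put $\bar\varepsilon_k=\varepsilon_{k-1}+\varepsilon_k$, which tends to $0$, and define

$$w^k=\begin{cases}x^{k,i-1},&i\le m,\\ x^{k-1,i},&i>m.\end{cases}$$

The points $w^k$ and $x^k$ have the same $i$-th block. In the first case they differ only in blocks below $m$, and in the second only in blocks above $m+1$. For each such block $j$, the matrix $\rho A_j^TA_j+\sigma_jI$ is positive definite. Lemmas 5 and 6 therefore give, for all $d\in\mathcal E_i$,

$$\|w^k-x^k\|^2=O(\bar\varepsilon_k),\qquad \Phi(w^k)\le\Phi(w^k+d)+C_3\bar\varepsilon_k+\rho\|Ad\|^2. \tag{14}$$

Let $(x^k,z^k)\to(x^*,z^*)$ along a subsequence. By Theorem 1 and continuity, $z^*=Ax^*$, $x^*\in X$ and $\Phi(x^*)<\infty$. Also $w^k\to x^*$ along this subsequence.

Take $d\in\mathcal E_i$ with $x^*+d\in X$. Choose $d^k\in\mathcal E_i$ so that $w^k+d^k$ has $i$-th block $x_i^*+d_i$. Then $w^k+d^k\in X$ and $d^k\to d$. Passing to the limit in (14) gives

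$$\Phi(x^*)\le\Phi(x^*+d)+\rho\|Ad\|^2 .$$

This also holds trivially if $x^*+d\notin X$. Apply it to $td$ with $0<t\le1$. Convexity in block $i$ gives

$$\Phi(x^*)\le\Phi(x^*+d)+\rho t\|Ad\|^2 .$$

Letting $t\to0$ proves the theorem. ∎

*Proof of Theorem 3.* We use a standard observation (compare [14]). If $a_k\ge0$ is summable, then

$$\tfrac k2\min_{l\le k}a_l\le\sum_{k/2\le l\le k}a_l\to0 .$$

Part (a) follows from this, (13) and Lemma 5.

For (b), take $d\in\mathcal E_i$ with $\|d\|\le1$ and $x^k+d\in X$. Then $w^k+d\in X$. Applying (14) to $td$ and using convexity gives

$$\Phi(w^k)-\Phi(w^k+d)\le C_3\bar\varepsilon_k/t+\rho t\|A\|^2\qquad(0<t\le1).$$

For large $k$, take $t=\sqrt{\bar\varepsilon_k}$, or let $t\to0$ if $\bar\varepsilon_k=0$. The function $\Phi$ is Lipschitz on bounded subsets of $X$. By (14), replacing $w^k$ with $x^k$ therefore changes the left side by $O(\sqrt{\bar\varepsilon_k})$, uniformly in $d$. Hence $G(x^k)^2=O(\bar\varepsilon_k)$, which is summable by (13).

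For (c), take $m=1$, so that $w^k=x^k$ for both blocks. Strong convexity and (14) give

$$t\big[\Phi(x^k)-\Phi(x^k+d)\big]+\tfrac{\sigma_i}2t(1-t)\|d\|^2\le C_3\bar\varepsilon_k+\rho t^2\|A\|^2\|d\|^2 .$$

With $t=\sigma_i/(\sigma_i+2\rho\|A\|^2)$, the two terms in $\|d\|^2$ cancel. Hence $G(x^k)=O(\bar\varepsilon_k)$, which is summable. ∎

## D Proofs of Theorems 4–5

In Theorem 4, (ii) implies (i) by Theorem 2. Sections D.1 and D.2 prove the converse, with $h=\frac H2\|z\|^2$. We write $\mathrm i$ for the imaginary unit.

### D.1 Necessity of the Penalty Condition

Let $\rho<\rho^*$. We first construct a periodic sequence satisfying (3) and (4). We then choose $f$ so that it also satisfies (2).

**Step 1. The periodic sequence.** Put

$$\nu=\rho+H-2H^2/\rho,\qquad Q(d)=\|d\|_\rho^2+\nu\|Ad\|^2 .$$

The inequality $\rho<\rho^*$ means that $\alpha+\nu<0$, so $Q$ takes a negative value. The matrices $\Xi=[d,d']\in\mathbb R^{p\times2}$ with $Q(d)+Q(d')<0$ therefore form a nonempty open set. For such a matrix and an integer $N\ge3$, define

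$$\xi=d-\mathrm id',\qquad\zeta=e^{2\pi\mathrm i/N},\qquad\lambda=\frac{\rho}{\rho+H(1-\zeta^{-1})},$$

$$x^k=\operatorname{Re}(\zeta^k\xi),\qquad z^k=\operatorname{Re}(\lambda\zeta^kA\xi),\qquad y^k=Hz^k .$$

By avoiding countably many null sets, we fix $\Xi$ with two further properties:

- any two rows of $\Xi$ are linearly independent;
- every coordinate of $\Delta x^k$ is nonzero, for all $k$ and all $N\ge3$.

The identity $H\lambda(1-\zeta^{-1})=\rho(1-\lambda)$ gives (4). Together with $y^{k+1}=\nabla h(z^{k+1})$, it gives (3). Moreover, $A\xi\ne0$ because $Q(d)+Q(d')<0$, and $\lambda\ne1$. So $r^k=\operatorname{Re}((1-\lambda)\zeta^kA\xi)$ is not identically zero.

**Step 2. The required slopes.** Let $\tilde L$ be the augmented Lagrangian for $\tilde f(x)=\sum_i\frac{\sigma_i}2\|x_i\|^2$. Number the intermediate points by $v^{kn+i}=x^{k,i}$, with indices modulo $nN$. For $j=kn+i$ with $1\le i\le n$, put

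$$s^j=-\nabla_{x_i}\tilde L(v^j,z^k,y^k),\qquad \delta_j=\langle s^j,v_i^{j-1}-v_i^j\rangle .$$

If $g$ is multi-convex and $s^j\in\partial_{x_i}g(v^j)$ for every $j$, then the sequence satisfies (2) for $f=\tilde f+g$.

Since $\tilde L$ is quadratic, step $j$ lowers it by $-\delta_j+\frac12\|v^j-v^{j-1}\|_\rho^2$. By (10) and $\rho r^{k+1}=H\Delta z^k$, the $z$- and $y$-updates together lower it by $\frac\nu2\|\Delta z^k\|^2$. These signed changes sum to zero over a period. Using $\sum_{k=0}^{N-1}\|\operatorname{Re}(\zeta^k\chi)\|^2=\frac N2\|\chi\|^2$ for complex vectors $\chi$, we obtain

$$\begin{aligned}\delta:=\sum_{j=1}^{nN}\delta_j&=\tfrac12\sum_{k=0}^{N-1}\big(\|\Delta x^k\|_\rho^2+\nu\|\Delta z^k\|^2\big)\\&=\tfrac N4|\zeta-1|^2\Big[\|d\|_\rho^2+\|d'\|_\rho^2+\nu|\lambda|^2\big(\|Ad\|^2+\|Ad'\|^2\big)\Big].\end{aligned}$$

As $N\to\infty$, we have $\lambda\to1$, and the bracket tends to $Q(d)+Q(d')$. Hence $\delta<0$ for all large $N$.

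**Step 3. Construction of $g$ when two blocks are non-scalar.** Fix $N$ with $\delta<0$, and let $\eta=-\delta/(nN)>0$. The numbers $\delta_j+\eta$ sum to zero, so there are periodic values $g_j$ with

$$g_{j-1}=g_j+\delta_j+\eta .$$

Let step $j$ update block $i$. We claim that there is an affine function $e_j$, independent of $x_i$, that vanishes at $v^{j-1}$ and $v^j$ and is negative at all other points $v^l$ of the period.

Choose a non-scalar block $c\ne i$. The points $x_c^0,\dots,x_c^{N-1}$ are distinct and lie on a nondegenerate ellipse. So some affine function $e'$ of $x_c$ vanishes at $v_c^j$ and is negative at the other $N-1$ points.

The points $v^l$ at which $e'$ vanishes are $n$ consecutive ones, including $v^{j-1}$ and $v^j$. Along them, each block other than $c$ changes exactly once. For each block $b\notin\{i,c\}$, take an affine function of $x_b$ that equals $0$ at $v_b^j$ and $-1$ at the other value of that block. The sum $e''$ of these functions vanishes at $v^{j-1},v^j$ and is negative at the other $n-2$ points. Adding a large multiple of $e'$ to $e''$ proves the claim.

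Now define the convex functions

$$\ell_j(x)=g_j+\langle s^j,x_i-v_i^j\rangle+\eta\,\frac{\|x_i-v_i^j\|_1}{\|v_i^{j-1}-v_i^j\|_1}+Ke_j(x),$$

$$g(x)=\max\Big\{\max_j\ell_j(x),\ \|x\|_1-K\Big\}.$$

We have $\ell_j(v^j)=g_j$ and $\ell_j(v^{j-1})=g_{j-1}$. For large $K$, we also have $\ell_j(v^l)\le g_l$ and $\|v^l\|_1-K\le g_l$ for all $j,l$. Hence $g\ge\ell_j$ everywhere, with equality at $v^j$.

On $v^j+\mathcal E_i$, the function $e_j$ vanishes. By the definition of $s^j$ and because $\eta>0$, the point $v^j$ is the unique minimizer of $\tilde L(\cdot,z^k,y^k)+\ell_j$ on this set. It is therefore also the unique minimizer of $\tilde L(\cdot,z^k,y^k)+g$ there. The function $f=\tilde f+g$ is finite, coercive, jointly convex and $\sigma$-multi-convex, as required.

**Step 4. Construction of $g$ when $n\ge5$.** The slopes depend linearly on the sequence, so $s^{kn+i}=\operatorname{Re}(\zeta^k\psi_i)$ for some $\psi\in\mathbb C^p$. We look for

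$$g(x)=x^TRx+\tfrac\eta2\|x\|^2,$$

where $\eta>0$ and $R$ is real and strictly block lower triangular. Such a function is strongly convex in each block. Its $i$-th partial gradient at $x^{k,i}$ is the $i$-th block of $Rx^{k+1}+R^Tx^k+\eta x^{k+1}$. It therefore suffices to solve

$$\Gamma_\zeta(R):=(\zeta R+R^T)\xi=\psi-\eta\zeta\xi. \tag{15}$$

Consider the real-linear functional

$$\Lambda(\chi)=-\sum_{k=0}^{N-1}\langle\operatorname{Re}(\zeta^k\chi),\Delta x^k\rangle\qquad(\chi\in\mathbb C^p).$$

We have $\Lambda(\psi)=\delta<0$ and $\Lambda(\zeta\xi)=-\frac12\sum_k\|\Delta x^k\|^2<0$. Thus $\eta=\delta/\Lambda(\zeta\xi)$ is positive and puts the right side of (15) in $\ker\Lambda$. The range of $\Gamma_\zeta$ also lies in $\ker\Lambda$, because the terms

$$\langle Rx^{k+1}+R^Tx^k,\Delta x^k\rangle=(x^{k+1})^TRx^{k+1}-(x^k)^TRx^k$$

sum to zero over a period. So (15) is solvable if $\Gamma_\zeta$ has real rank at least $2p-1$. Rank is lower semicontinuous and $\zeta\to1$ as $N\to\infty$. It is therefore enough to prove this rank bound for $\Gamma_1$ and then take $N$ large.

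Identify $\Gamma_1(R)$ with $(R+R^T)\Xi\in\mathbb R^{p\times2}$. A matrix $Y$ is orthogonal to the range exactly when $S=Y\Xi^T+\Xi Y^T$ is block diagonal. Suppose that this holds.

Let $a,b$ be coordinates in one block, possibly equal. Since $n\ge5$, we can choose coordinates $a',a'',b',b''$ in four other, distinct blocks. Any two rows of $\Xi$ span $\mathbb R^2$. Hence there are $u,v\in\ker\Xi^T$, supported on $\{a,a',a''\}$ and $\{b,b',b''\}$ respectively, with $u_a=v_b=1$. Then

$$0=u^TSv=S_{ab}.$$

It follows that $S=0$. Multiplying this equation on the right by $\Xi(\Xi^T\Xi)^{-1}$ shows that $Y=\Xi J$ for a $2\times2$ matrix $J$. Then $\Xi(J+J^T)\Xi^T=0$, so $J$ is skew-symmetric. The orthogonal complement of the range thus has dimension at most one, which proves the rank bound.

Finally, add $\max\{\|x\|-K,0\}^4$ to $g$, with $K>\max_j\|v^j\|$. This makes $f=\tilde f+g$ coercive, preserves $\sigma$-multi-convexity, and leaves the gradients along the run unchanged. The subproblems have unique solutions because $\eta>0$. ∎

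### D.2 Necessity of Assumption 2

If Assumption 2 fails, there are blocks $i<l<j$ such that $i$ and $j$ are degenerate. Choose unit vectors

$$u\in\mathcal E_i\cap\ker A,\qquad v\in\mathcal E_j\cap\ker A,\qquad w\in\mathcal E_l .$$

Write $a=\langle u,x\rangle$, $b=\langle v,x\rangle$, $\tau=\langle w,x\rangle$ and $x^\perp=x-au-bv$. Note that $|\tau|\le\|x^\perp\|$. Define

$$g(a,b)=\max\{(b-1)(2+a),\ -(a+1)(2+b),\ -(b+1)(2-a),\ (a-1)(2-b)\},$$

$$f(x)=g(a,b)+\|x^\perp\|-\tau(1+ab)+\sum_{c=1}^n\tfrac{\sigma_c}2\|x_c\|^2+\max\{\|x\|-3,0\}^4 .$$

The four pieces of $g$ and the term $\tau(1+ab)$ are affine in each block, so $f$ is $\sigma$-multi-convex. The quartic term makes it coercive.

Let $0<\eta\le\frac14$ and $\eta'=\eta/(3+2\eta)$. At $(a,b)=(-1-\eta',1+\eta)$, the first two pieces of $g$ are equal and positive, and the other two are negative. The first two have slopes $\eta$ and $-(3+\eta)$ in $a$. Hence $-1-\eta'$ is the unique minimizer of $g(\cdot,1+\eta)$. Since $g(a,b)=g(b,-a)$, we obtain the unique minimizers

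$$\arg\min_ag\big(a,\pm(1+\eta)\big)=\mp(1+\eta'),\qquad \arg\min_bg\big(\pm(1+\eta),b\big)=\pm(1+\eta'). \tag{16}$$

Put $\eta_0=\frac14$ and $\eta_{k+1}=\eta_k/(3+2\eta_k)$. We claim that

$$x^k=(-1)^k\big[(1+\eta_{2k})u+(1+\eta_{2k+1})v\big],\qquad z^k=y^k=0$$

is a run. Conditions (3) and (4) hold because $Ax^k=0$. For (2), observe that

$$L_\rho(x,0,0)\ge g(a,b)+\|x^\perp\|-\tau(1+ab),$$

with equality at every $x^{k,c}$, since $\sigma_i=\sigma_j=0$.

When a block other than $l$ is updated, $\tau=0$. By (16), the right side is then uniquely minimized at the prescribed point. When block $l$ is updated, $a$ and $b$ have opposite signs and absolute values in $(1,\frac54]$. Thus $|1+ab|<1$, and the unique minimizer is $x_l=0$. This proves the claim.

The limit points are $x^*=\pm(u+v)$, where $ab=1$. For small $\tau>0$,

$$\Phi(x^*+\tau w)-\Phi(x^*)=-\tau+O(\tau^2)<0 .$$

Neither is a Nash point. This completes the proof of Theorem 4. ∎

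### D.3 Optimality of the Rates

*Proof of Theorem 5.* Start with $z^0=x^0$ and $y^0=0$. Since $A=I$ and $h=0$, we have $z^k=x^k$ and $y^k=0$ for all $k$. Each block update minimizes $f+\frac\rho2\|x_i-x_i^k\|^2$. After decreasing $\gamma$, we may assume that $\gamma=\mu/(2\mu-1)$ for an integer $\mu\ge1$.

**Step 1. A slow orbit.** Write points of $\mathbb R^3=\mathbb C\times\mathbb R$ as $b=(\beta(b),t(b))$. For $\epsilon>0$, let

$$T(\beta,t)=\Big(\frac{1+\mathrm i\epsilon t^\mu}{1-\mathrm i\epsilon t^\mu}\,\beta,\ \ t\,(1+\epsilon t^{2\mu-1})^{-1/(2\mu-1)}\Big).$$

Its inverse is obtained by replacing $\epsilon$ with $-\epsilon$ in the second component and then undoing the rotation. As $\epsilon\to0$, both $T$ and $T^{-1}$ tend to the identity in $C^2$ on bounded sets. Define

$$P(a,b)=\tfrac12\|a-(1+\rho)T(b)+\rho T^{-1}(b)\|^2,$$

$$W(a,b)=\operatorname{Im}\Big(\overline{\beta(b)}\,\big(\beta(a)-\beta(T(b))\big)\Big)+\|a-T(b)\|^2 .$$

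At $\epsilon=0$, the Hessians of $P$ in $a$ and in $b$ equal $I$, and those of $W$ equal $2I$. Fix $\epsilon>0$ so small that all four are at least $\frac12I$ on $\|(a,b)\|\le4$.

Let $w_j=T^j(1,1)=(\beta_j,t_j)$. Then $|\beta_j|=1$ and

$$t_j=(1+\epsilon j)^{-1/(2\mu-1)},\qquad \beta_{j+1}=e^{\mathrm i\phi_j}\beta_j,\qquad\phi_j=2\arctan(\epsilon t_j^\mu).$$

Writing $\asymp$ for equality up to positive constant factors, we get

$$\phi_j\asymp\|w_{j+1}-w_j\|\asymp j^{-\gamma},\qquad t_j-t_{j+1}\asymp j^{-2\gamma}.$$

Since $P(w_j,w_{j+1})=\frac12(1+\rho)^2\|w_{j+2}-w_j\|^2$, there is $K>0$ such that

$$P(w_j,w_{j+1})\le K(t_j-t_{j+1})\qquad(j\ge1). \tag{17}$$

Moreover,

$$W(w_{j+1},w_j)=0,\qquad W(w_{j-1},w_j)=-\sin\phi_{j-1}-\sin\phi_j+O(j^{-2\gamma}).$$

So there is $j_0\ge1$ such that, for all $j\ge j_0$, the number $\omega_j=-W(w_{j-1},w_j)$ lies in $(0,1]$ and $\|w_{j+1}-w_{j-1}\|\le1$. Also $\omega_j\asymp j^{-\gamma}$.

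**Step 2. The objectives.** On the balls of radius $4$, define

$$f_2(a,b)=\max\{P(a,b)+Kt(b),\ P(b,a)+Kt(a)\},$$

$$f_3(a,\tau,b)=f_2(a,b)+\max\{-\tau,W(a,b)\}+\tfrac12\tau^2 .$$

Both are $\frac12$-strongly convex in each block. For $n=2,3$, choose $K'>1+\max_{\|x\|\le4}|f_n(x)|$ and set

$$f(x)=\begin{cases}\max\{f_n(x),\,K'(\|x\|^2-9)\},&\|x\|\le4,\\ K'(\|x\|^2-9),&\|x\|>4.\end{cases}$$

Then $f=f_n$ for $\|x\|^2\le8$, and $f=K'(\|x\|^2-9)$ for $\|x\|^2\ge10$. Convexity along a line is a local property, so $f$ is $\frac12$-strongly convex in each block. It is also coercive and locally Lipschitz. All intermediate points below satisfy $\|x\|^2\le4$. Since local minimizers of the convex subproblems are global, it suffices to verify the updates for $f_n$.

**Step 3. Two blocks.** Suppose that one block is fixed at $w_j$ and the other currently equals $w_{j-1}$. Since $f_2$ is symmetric, the subproblem objective is at least

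$$a\mapsto P(a,w_j)+Kt_j+\tfrac\rho2\|a-w_{j-1}\|^2 .$$

This quadratic has gradient $(1+\rho)(a-w_{j+1})$, so it is minimized at $w_{j+1}$. By (17), it equals the subproblem objective there. The update is therefore $w_{j+1}$, and $x^k=(w_{j-1},w_j)$ with $j=j_0+2k$ is a run.

Its steps have length $\asymp(k+1)^{-\gamma}$, which gives the bound on $u_k$. The update of the first block has length at most $1$ and lowers $f$ by at least $\frac\rho2\|w_{j+1}-w_{j-1}\|^2$. This gives the bound on $G(x^k)$ and proves (b).

**Step 4. Three blocks.** We claim that $x^k=(w_{j-1},0,w_j)$, with $j=j_0+2k$, is a run for $f_3$.

When $\tau=0$, the term added to $f_2$ is $\max\{0,W\}\ge0$. It vanishes at $(w_{j+1},w_j)$ and at $(w_{j+1},w_{j+2})$. Hence the updates of $a$ and $b$ are those of Step 3. The middle block is updated at $(a,b)=(w_{j+1},w_j)$, where $W=0$. It minimizes $\max\{-\tau,0\}+\frac{1+\rho}2\tau^2$, so it stays at $0$. This proves the claim.

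At $x^k$ itself, $W=-\omega_j$. Changing $\tau$ from $0$ to $\omega_j$ keeps $\|x\|^2\le5$ and lowers $f$ by $\omega_j-\frac12\omega_j^2$. Therefore

$$G(x^k)\ge\tfrac12\omega_j\asymp(k+1)^{-\gamma},$$

which proves (a). ∎
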